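\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\KM}{\mathsf T}
\newcommand{\KS}{\mathsf S}
\newcommand{\KL}{\mathsf H}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\mmid}{\,\Vert\,}
\newcommand{\deq}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\Ent}{Ent}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
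\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A near-Talagrand inequality for the\\ inverse Kim--Milman flow map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the inverse Kim--Milman flow map is stable in relative entropy, up to a logarithmic factor, for arbitrary targets $\mu,\nu$ with finite second moments. If $D$ is the distance between the Gaussian seeds that the two flows assign to the same noisy sample of $\nu$, then $\E\min\{D,R\}^2\le C\,\KL(\nu\mmid\mu)\log R$ for all $R\ge2$. The constant is independent of the measures, the dimension, and the noise level. Hence the forward map is backward stable with no regularity assumption. We also show that Lipschitz continuity of the forward map alone implies its stability in relative entropy, up to an iterated logarithm of dimension over entropy. Whether the logarithms can be removed is left open.
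\end{abstract}

\section{Introduction}

The construction of \citet{KM12} attaches to a probability measure $\mu$ on $\R^d$ a map $\KM^\mu$ that pushes $\gamma\deq\cN(0,I)$ to $\mu$. In generative modeling it is the exact solution of the probability flow ODE, which turns a Gaussian seed into a sample. Run in the other direction, the same ODE is an \emph{encoder}. It takes a sample that has been noised for a time $t>0$, with law $q_t^\mu$, and returns its seed. We write $\KS_t^\mu$ for this inverse map.

How do these maps depend on the target? \citet{CEP26} proved near-Lipschitz stability of $\KM^\mu$ in $W_2$, as well as the bound
\begin{equation}\label{eq:cep}
\|\KM^\mu-\KM^\nu\|_{L^2(\gamma)}^2\le 2L_0^2(\mu)\,\KL(\nu\mmid\mu)\,.
\end{equation}
Both results assume a pointwise Hessian bound along the whole flow, recalled as \eqref{theta} below, and $L_0(\mu)$ is the resulting Lipschitz constant of $\KM^\mu$. This assumption excludes every target with disconnected support, and even some product measures whose map is Lipschitz. Some assumption is necessary, since a bound like \eqref{eq:cep} already fails for two atoms on the line.

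The right side of \eqref{eq:cep} looks like a squared condition number times a quantity that knows nothing about regularity. This suggests a \emph{backward error} statement valid for all targets: the output $\KM^\nu(Z)$ should be exactly $\KM^\mu(Z')$ for a seed $Z'$ within distance about $\KL(\nu\mmid\mu)^{1/2}$ of $Z$. Our main result proves this up to a logarithm.

\begin{theorem}[Informal; see Theorem~\ref{thm:main} and Corollary~\ref{cor:backward}]\label{thm:intro}
Let $\mu,\nu$ have finite second moments, with $0<H\deq\KL(\nu\mmid\mu)<\infty$. For all $t>0$ and $R\ge2$,
\begin{align*}
\int\min\{\|\KS_t^\mu-\KS_t^\nu\|,R\}^2\dd q_t^\nu&\le CH\log R\,,\\
\int\|\KS_t^\mu-\KS_t^\nu\|^2\dd q_t^\nu&\le CH\log\bigl(2d+\log_+(1/H)\bigr)\,,
\end{align*}
where $C$ is universal. The same bounds hold for $\|Z-Z'\|$ under some coupling with $Z\sim\gamma$ and $\KM^\mu(Z')=\KM^\nu(Z)$ almost surely.
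\end{theorem}

In particular, with probability $0.99$ the two seeds are within $O(\sqrt{H\log(2+H)})$ of each other, in any dimension. Translations of $\gamma$ show that the order $\sqrt H$ cannot be improved.

The theorem is not perturbative, and its main content is the range $1\ll H\ll d$. This is the usual situation in high dimension: a small change in each coordinate makes $H$ proportional to $d$ and makes the measures almost mutually singular. The theorem still gives a vanishing error per coordinate as long as $H=o(d/\log d)$. It is thus a quantitative form of the observation of \citet{Song21} that the encoding is determined by the data distribution.

For Brenier maps and triangular maps, the analogous inequality is a known generalization of Talagrand's inequality, and it has no logarithm. Those proofs use the symmetry or triangularity of the Jacobian, which the Kim--Milman map lacks (see Section~\ref{sec:related}).

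Our proof starts both ODEs from the same point. Their separation is governed by a three-point identity between posterior distributions. After averaging, its growth at each noise scale is at most the Pythagorean defect
\[
\KL(\nu\mmid\mu)-\KL(\nu\mmid\kappa)-\KL(\kappa\mmid\mu)\,,
\]
where $\kappa$ is obtained by moving $\nu$ forward along the ODE of $\mu$, and then back along the reverse diffusion of $\mu$. The difficulty is to sum this defect over infinitely many scales. We do so with an exact entropy identity, which comes from an orthogonality relation between the ODE and the Ornstein--Uhlenbeck semigroup. We have not been able to remove the logarithm; Section~\ref{sec:log} locates where it enters.

Finally, we return to the forward map. Corollary~\ref{cor:lip} assumes only that $\KM^\mu$ is $L$-Lipschitz. It gives \eqref{eq:cep} with $2L_0^2(\mu)$ replaced by $CL^2\log\log(16+d/H)$, and a $\frac12$-H\"older bound in $W_2$.

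\section{Notation, preliminaries, and related work}

We write $\cP_2(\R^d)$ for the probability measures with finite second moment, $W_2$ for the $2$-Wasserstein distance, $\KL$ for relative entropy, and $\FI(P\mmid Q)\deq\E_P\|\nabla\log(P/Q)\|^2$. Measures are identified with their densities. We set $\log_+\deq\max\{\log,0\}$ and $a\wedge b\deq\min\{a,b\}$. The letter $C$ denotes a universal constant that may change from line to line. The Ornstein--Uhlenbeck (OU) semigroup is
\[
Q_ku(z)\deq\int u\bigl(e^{-k}z+\sqrt{1-e^{-2k}}\,\xi\bigr)\,\gamma(\mathrm d\xi)\,,\qquad Q_\infty u\deq\int u\dd\gamma\,.
\]

\subsection{Construction of the inverse map}\label{sec:construction}

For $\mu\in\cP_2(\R^d)$, let $q_t^\mu$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,Z$, where $X\sim\mu$ and $Z\sim\gamma$ are independent. \citet[Lemma 2.3]{CEP26} construct, for every such $\mu$, the stopped Kim--Milman maps $\KM^\mu_{t\gets}$, which push $\gamma$ to $q_t^\mu$. They also show that $\KM^\mu\deq\lim_{t\searrow0}\KM^\mu_{t\gets}$ exists in $L^2(\gamma)$ and pushes $\gamma$ to $\mu$.

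For $t>0$ and $y\in\R^d$, solve
\begin{equation}\label{eq:ode}
\dot Y_s=-\nabla\log\frac{q_s^\mu}{\gamma}(Y_s)\quad(s\ge t)\,,\qquad Y_t=y\,,
\end{equation}
and set $\KS_t^\mu(y)\deq\lim_{s\to\infty}Y_s$. The following lemma is proved in Appendix~\ref{app:existence}.

\begin{lemma}[Existence]\label{lem:existence}
Let $\mu\in\cP_2(\R^d)$ and $t>0$.
\begin{enumerate}[label=(\roman*)]
\item The map $\KS_t^\mu$ is well defined, continuous, and injective.
\item If $W_2(\mu_n,\mu)\to0$, then $\KS_t^{\mu_n}\to\KS_t^\mu$ locally uniformly.
\item Almost everywhere, $\KS_t^\mu\circ\KM^\mu_{t\gets}=\id$ and $\KM^\mu_{t\gets}\circ\KS_t^\mu=\id$. The flow \eqref{eq:ode} carries $q_t^\mu$ to $q_s^\mu$, and $(\KS_t^\mu)_\sharp q_t^\mu=\gamma$.
\end{enumerate}
\end{lemma}

We mostly work with the heat flow $p_v^\mu\deq\mu*\cN(0,vI)$, with $p_0^\mu\deq\mu$. The substitution $v=e^{2s}-1$, $u=e^sy$ turns $q_s^\mu$ into $p_v^\mu$ and turns \eqref{eq:ode} into $\partial_vu=-\frac12\nabla\log p_v^\mu(u)$. Given $\mu,\nu$ and $t>0$, set $v_0\deq e^{2t}-1$ and start the two flows from one random point:
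\begin{equation}\label{eq:UV}
\partial_vU_v=-\tfrac12\nabla\log p_v^\nu(U_v)\,,\qquad
\partial_vV_v=-\tfrac12\nabla\log p_v^\mu(V_v)\,,\qquad
U_{v_0}=V_{v_0}\sim p_{v_0}^\nu\,.
\end{equation}
Then $U_v\sim p_v^\nu$. The quantity $\delta_v\deq\|U_v-V_v\|^2/v$ converges as $v\to\infty$, and
\begin{equation}\label{eq:delta}
\E\delta_\infty=\|\KS_t^\mu-\KS_t^\nu\|^2_{L^2(q_t^\nu)}\,.
\end{equation}

\subsection{Standard tools}

\subsubsection{Posteriors}
For $0\le s<v$ and $u\in\R^d$, define the probability measure
\[
\pi_u^\mu(\mathrm da)\propto\exp\Bigl(-\frac{\|u-a\|^2}{2(v-s)}\Bigr)\,p_s^\mu(\mathrm da)\,.
\]
We suppress $s$ and $v$ from the notation. Tweedie's identities give
\begin{equation}\label{eq:tweedie}
\nabla\log p_v^\mu(u)=\frac{\mean(\pi_u^\mu)-u}{v-s}\,,\qquad\nabla^2\log p_v^\mu\succeq-\frac Iv\,.
\end{equation}

\subsubsection{Entropy}
We use joint convexity of $\KL$, data processing, the bound $\int(\sqrt P-\sqrt Q)^2\le\KL(P\mmid Q)$, and the Donsker--Varadhan inequality
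\begin{equation}\label{eq:dv}
\int\varphi\dd P\le\KL(P\mmid Q)+\log\int e^\varphi\dd Q\,.
\end{equation}
The function $h(v)\deq\KL(p_v^\nu\mmid p_v^\mu)$ is nonincreasing. It satisfies
\begin{equation}\label{eq:h}
h(s)-h(v)=\int\KL(\pi_u^\nu\mmid\pi_u^\mu)\,p_v^\nu(\mathrm du)\,,\quad
h'(v)=-\tfrac12\FI(p_v^\nu\mmid p_v^\mu)\,,\quad
h(v)\le\frac{W_2^2(\mu,\nu)}{2v}\,.
\end{equation}
The first identity is the chain rule. The other two statements are Lemmas 3.2 and 3.6 of \citet{CEP26} in heat coordinates. For functions $u,w$ bounded between positive constants, de Bruijn's identity takes the form
\begin{equation}\label{eq:debruijn}
\partial_k\int Q_ku\,\log\frac{Q_ku}{Q_kw}\dd\gamma=-\int Q_ku\,\Bigl\|\nabla\log\frac{Q_ku}{Q_kw}\Bigr\|^2\dd\gamma\,.
\end{equation}
Finally, entropy relative to $\gamma$ decays at least as fast as $e^{-2k}$ under $Q_k$ \citep[Theorem 5.2.1]{BGL14}.

\subsection{Related work}\label{sec:related}

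\paragraph{Stability of the forward map.}
The results of \citet{CEP26}, and the earlier Fisher information bound of \citet{CPZ25}, assume that
\begin{equation}\label{theta}\tag{$\Theta$}
\nabla^2\log\frac{q_s^\mu}{\gamma}\preceq\theta_sI\quad\text{for all }s>0\,,\qquad\sup_{t\ge0}\int_t^\infty\theta_s\dd s<\infty\,.
\end{equation}
This is the standard sufficient condition for $\KM^\mu$ to be Lipschitz \citep{KM12,MS23}. The case $\mu=\gamma$ of \eqref{eq:cep} goes back to the proof of Talagrand's inequality by \citet{OV00}. \citet{SS25} compute the derivative of the sample under an additive perturbation of the target. \citet{Cont26} treats perturbations of the velocity field on early-stopped intervals through the theory of regular Lagrangian flows.

For Brenier maps from isotropic log-concave sources to bounded targets, the sharp $W_2$ exponent is $\frac13$ \citep{WW26}. \citet{Gigli11} obtained the exponent $\frac12$ when one of the maps is Lipschitz. Corollary~\ref{cor:lip}(iii) is the Kim--Milman counterpart of his result.

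\paragraph{Talagrand inequalities for inverse maps.}
Let $\mathsf B^\mu$ be the Brenier map from an absolutely continuous $\mu$ to $\gamma$. Then
\begin{equation}\label{eq:kolesnikov}
\int\|\mathsf B^\mu-\mathsf B^\nu\|^2\dd\nu\le2\,\KL(\nu\mmid\mu)\,;
\end{equation}
see \citet[equation (16)]{Kol13}, and \citet{BKM05} for triangular maps. The case $\mu=\gamma$ is the inequality of \citet{Tal96}. These results are the model for ours. They rest on the inequality $\operatorname{tr}A-d-\log\det A\ge0$ for the Jacobian $A$ of $\mathsf B^\mu\circ(\mathsf B^\nu)^{-1}$, which holds because $A$ has positive eigenvalues. The Kim--Milman map is in general not the Brenier map \citep{Tan21,LS22}. Its Jacobian is a product of noncommuting factors, so this argument does not apply.

\paragraph{Ingredients of the proof.}
The three-point identity for Bregman divergences is due to \citet{CT93}, and the Pythagorean view of relative entropy to \citet{Csi75}. We use that the velocity of the flow is a conditional average over straight lines, which is the basis of rectified flows and stochastic interpolants \citep{LGL23,AV23}. The early stopping argument for Corollary~\ref{cor:lip} follows \citet{CEP26}. The main new steps are Lemmas~\ref{lem:defect} and~\ref{lem:identity}.

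\section{Main results}

\subsection{A three-point identity and starting point}

\begin{lemma}\label{lem:three}
Suppose that $\KL(\nu\mmid\mu)<\infty$, and let $U,V$ solve the two ODEs in \eqref{eq:UV}. For any $0\le s<v$,
\begin{equation}\label{eq:three}
v\,\partial_v\delta_v=\frac{s}{v-s}\,\delta_v
+\KL(\pi^\nu_{U_v}\mmid\pi^\mu_{U_v})-\KL(\pi^\nu_{U_v}\mmid\pi^\mu_{V_v})-\KL(\pi^\mu_{V_v}\mmid\pi^\mu_{U_v})\,.
\end{equation}
\end{lemma}

\begin{proof}
Drop the subscript $v$. By \eqref{eq:tweedie},
\[
\partial_v\|U-V\|^2=\frac{\|U-V\|^2}{v-s}+\frac{\langle V-U,\,\mean(\pi_U^\nu)-\mean(\pi_V^\mu)\rangle}{v-s}\,.
\]
The function $\varphi\deq\log(\mathrm d\pi_V^\mu/\mathrm d\pi_U^\mu)$ equals $\langle V-U,\cdot\rangle/(v-s)$ plus a constant. So the last term is $\int\varphi\dd\pi_U^\nu-\int\varphi\dd\pi_V^\mu$. The first integral is $\KL(\pi_U^\nu\mmid\pi_U^\mu)-\KL(\pi_U^\nu\mmid\pi_V^\mu)$, and the second is $\KL(\pi_V^\mu\mmid\pi_U^\mu)$. All three entropies are finite, since $h(s)<\infty$ and the posterior weights are bounded. Conclude using $v\,\partial_v\delta_v=\partial_v\|U-V\|^2-\delta_v$.
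\end{proof}

\subsection{Warm-up: Stability at a fixed noise level}

Gr\"onwall's inequality and the Hessian bound in \eqref{eq:tweedie} control $\E\delta_\infty$ by $H$ times the number of noise scales involved. Lemma~\ref{lem:three} replaces this number by its logarithm, even if its last two terms are discarded.

\begin{theorem}\label{thm:warm}
Let $\mu,\nu\in\cP_2(\R^d)$, $t>0$, and $v_0=e^{2t}-1$. Then
\begin{equation}\label{eq:warmW}
\|\KS_t^\mu-\KS_t^\nu\|_{L^2(q_t^\nu)}\le2W_2(\mu,\nu)/\sqrt{v_0}\,.
\end{equation}
If $0<H\deq\KL(\nu\mmid\mu)<\infty$, then also
\begin{equation}\label{eq:warmH}
\|\KS_t^\mu-\KS_t^\nu\|_{L^2(q_t^\nu)}\le2\sqrt H\,\bigl(1+\sqrt{\log(1+N)}\bigr)\,,\qquad N\deq\log_+\frac{W_2^2(\mu,\nu)}{v_0H}\,.
\end{equation}
\end{theorem}

\begin{proof}
The Hessian bound in \eqref{eq:tweedie} gives
\[
\partial_v\sqrt{\delta_v}\le\frac1{2\sqrt v}\,\Bigl\|\nabla\log\frac{p_v^\nu}{p_v^\mu}(U_v)\Bigr\|\,.
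\]
By Cauchy--Schwarz and \eqref{eq:h}, for every $w>0$,
\[
\int_w^{4w}\frac{\FI(p_v^\nu\mmid p_v^\mu)^{1/2}}{2\sqrt v}\dd v\le\tfrac12\sqrt{2h(w)\log4}\le\frac{W_2(\mu,\nu)}{\sqrt w}\,.
\]
Summing over $w=4^iv_1$, $i\ge0$, we get for any $v_1\ge v_0$ that
\begin{equation}\label{eq:late}
(\E\delta_\infty)^{1/2}\le(\E\delta_{v_1})^{1/2}+2W_2(\mu,\nu)/\sqrt{v_1}\,.
\end{equation}
The choice $v_1=v_0$ proves \eqref{eq:warmW}, and also \eqref{eq:warmH} when $N=0$.

If $N>0$, take $v_1\deq e^Nv_0=W_2^2(\mu,\nu)/H$. With $s=v/(1+N)$, Lemma~\ref{lem:three} gives $v\,\partial_v\delta_v\le\delta_v/N+\KL(\pi^\nu_{U_v}\mmid\pi^\mu_{U_v})$. By Gr\"onwall's inequality and \eqref{eq:h},
\[
\E\delta_{v_1}\le e\int_{v_0}^{v_1}\Bigl[h\Bigl(\frac v{1+N}\Bigr)-h(v)\Bigr]\frac{\mathrm dv}v\le e\int_{v_0/(1+N)}^{v_0}h(v)\,\frac{\mathrm dv}v\le eH\log(1+N)\,.
\]
Substitute this into \eqref{eq:late}.
\end{proof}

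\subsection{A near-Talagrand inequality at all noise levels}

The bound \eqref{eq:warmH} diverges as $t\searrow0$. The next theorem is uniform in $t$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\mu,\nu\in\cP_2(\R^d)$ with $0<H\deq\KL(\nu\mmid\mu)<\infty$. Let $t>0$ and $D_t\deq\|\KS_t^\mu-\KS_t^\nu\|$. The following hold with a universal constant $C$.
\begin{enumerate}[label=(\roman*)]
\item $\int(D_t\wedge R)^2\dd q_t^\nu\le CH\log R$ for every $R\ge2$.
\item $\int D_t^2\dd q_t^\nu\le CH\log(2d+\log_+(1/H))$.
\item If $\nu\le e^M\mu$, then $\int D_t^2\dd q_t^\nu\le CH\log(2+M)$.
\end{enumerate}
\end{theorem}

Most of the work is in the following special case.

\begin{proposition}\label{prop:bounded}
Let $\mu,\nu\in\cP_2(\R^d)$ satisfy $c\mu\le\nu\le ce^M\mu$ for some $c>0$ and $M\ge0$. Then, for every $t>0$,
\[
\|\KS_t^\mu-\KS_t^\nu\|^2_{L^2(q_t^\nu)}\le C\log(2+M)\,\KL(\nu\mmid\mu)\,.
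\]
\end{proposition}

\subsubsection{Reduction to a Pythagorean defect}

It suffices to prove Proposition~\ref{prop:bounded} for compactly supported measures. Indeed, condition $\mu$ and $\nu$ on a ball of growing radius. This preserves $M$, the relative entropies converge, and the measures converge in $W_2$. The noised densities converge pointwise, so Lemma~\ref{lem:existence}(ii) and Fatou's lemma give the general case.

Next, replace $(\mu,\nu)$ by $(p_{v_0}^\mu,p_{v_0}^\nu)$ and shift time by $v_0$. This leaves $\delta_\infty$ unchanged, and it increases neither $M$ nor the entropy. We arrive at the following setting.

\begin{definition}\label{def:regular}
A pair $(\mu,\nu)$ is \emph{regular} if $\mu$ and $\nu$ are convolutions of compactly supported probability measures with the same Gaussian $\cN(0,v_0I)$, and $r\deq\mathrm d\nu/\mathrm d\mu$ satisfies $\sup r\le e^M\inf r$.
\end{definition}

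Until the end of the proof of Proposition~\ref{prop:bounded}, the pair $(\mu,\nu)$ is regular, $H\deq\KL(\nu\mmid\mu)$, and the flows \eqref{eq:UV} start at time zero from $U_0=V_0\sim\nu$. By \eqref{eq:delta}, we must show that $\E\delta_\infty\le CH\log(2+M)$.

Let $\Phi_v$ be the flow map of $\mu$, so that $V_v=\Phi_v(V_0)$ and $(\Phi_v)_\sharp\mu=p_v^\mu$. Then $V_v$ has law $f_v\,p_v^\mu$, where $f_v\deq r\circ\Phi_v^{-1}$. We read this density along straight lines, in logarithmic time:
\[
g_\tau(a,z)\deq f_{e^{2\tau}}(a+e^\tau z)\,,\qquad\tau\in\R\,.
\]
Each $g_\tau$ is a probability density with respect to $\mu\otimes\gamma$, with values in $[\inf r,\sup r]$. Write $\langle\cdot,\cdot\rangle_{\otimes}$ and $\|\cdot\|_\otimes$ for the inner product and norm of $L^2(\mu\otimes\gamma)$. For densities $g,g'$, write
\[
\KL(g\mmid g')\deq\langle g,\log(g/g')\rangle_\otimes\,,\qquad\Ent(g)\deq\KL(g\mmid1)\,.
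\]
Since $\Phi_v$ is a bijection, $\Ent(g_\tau)=H$ for all $\tau$. The semigroup $Q_k$ acts in the variable $z$ only, and we set $\bar g_\tau\deq Q_\infty g_\tau$.

The routine estimates we need are proved in Appendix~\ref{app:regular}. They state that
\begin{equation}\label{eq:decay}
|\partial_\tau g_\tau(a,z)|\le c_*e^{-|\tau|}\,(1+\|a\|+\|z\|)\,,\qquad\lim_{v\searrow0}\E\delta_v=0\,,
\end{equation}
that $g_{-\infty}(a,z)=r(a)$, and that $g_{+\infty}$ depends only on $z$. In particular $\bar g_{+\infty}=1$. The constant $c_*$ depends on the pair and is used only to justify limits.

\begin{lemma}\label{lem:defect}
Let $\kappa_\tau\deq\bar g_\tau\,\mu$. Then
\[
\tfrac12\,\E\delta_\infty\le\int_\R\mathsf P_\tau\dd\tau\,,\qquad
\mathsf P_\tau\deq\KL(\nu\mmid\mu)-\KL(\nu\mmid\kappa_\tau)-\KL(\kappa_\tau\mmid\mu)\,.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:three} with $s=0$ and $v=e^{2\tau}$, so that $v\,\partial_v=\frac12\partial_\tau$. We take the expectation of each entropy in \eqref{eq:three}. By \eqref{eq:h},
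\[
\E\,\KL(\pi^\nu_{U_v}\mmid\pi^\mu_{U_v})=H-h(v)\,.
\]
Since $U_v\sim p_v^\nu$ and $V_v\sim f_v\,p_v^\mu$, Bayes' rule gives $\E\pi^\nu_{U_v}=\nu$ and $\E\pi^\mu_{V_v}=\kappa_\tau$. Joint convexity then yields
\[
\E\,\KL(\pi^\nu_{U_v}\mmid\pi^\mu_{V_v})\ge\KL(\nu\mmid\kappa_\tau)\,.
\]
For the third entropy, let $\eta(u)\deq\int\bar g_\tau\dd\pi_u^\mu$. Applying \eqref{eq:dv} with $\varphi=\log\bar g_\tau$ gives
\[
\E\,\KL(\pi^\mu_{V_v}\mmid\pi^\mu_{U_v})\ge\int\log\bar g_\tau\dd\kappa_\tau-\int\log\eta\dd p_v^\nu\ge\KL(\kappa_\tau\mmid\mu)-h(v)\,.
\]
The last step is \eqref{eq:dv} again, together with $\int\eta\dd p_v^\mu=1$.

The two occurrences of $h(v)$ cancel, so $\frac12\partial_\tau\E\delta_{e^{2\tau}}\le\mathsf P_\tau$. We may differentiate under the expectation because the scores grow at most linearly. Note that
\begin{equation}\label{eq:P}
\mathsf P_\tau=\langle r-\bar g_\tau,\log\bar g_\tau\rangle_\otimes\,,
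\end{equation}
which is $O(e^{-|\tau|})$ by \eqref{eq:decay}. Now integrate in $\tau$, using \eqref{eq:decay} at $-\infty$ and Fatou's lemma at $+\infty$.
\end{proof}

The flow of $\nu$ has disappeared from the problem. What remains is a question about one density transported by the flow of $\mu$.

\subsubsection{Summing the defect over all scales}

We measure how much $g$ changes over a time lag $j$, after smoothing for a time $k$. For $j\ge0$ and $k\in[0,\infty]$, let
\[
\cD(k,j)\deq\int_\R\KL(Q_kg_{\tau-j}\mmid Q_kg_\tau)\dd\tau\,.
\]
For $0<k<\infty$, let
\[
\cF(k,j)\deq\int_\R\Bigl\langle Q_kg_{\tau-j},\,\Bigl\|\nabla_z\log\frac{Q_kg_{\tau-j}}{Q_kg_\tau}\Bigr\|^2\Bigr\rangle_\otimes\dd\tau\,,\qquad E_k\deq\Ent(Q_kg_{+\infty})\,.
\]
Since $g_{+\infty}$ depends only on $z$ and has entropy $H$, we have $E_k\le e^{-2k}H$. Appendix~\ref{app:regular} shows that $\cD$ is continuous on $[0,\infty]\times[0,\infty)$, that it is $C^1$ for $0<k<\infty$, and that it can be differentiated under the integral. In particular $\partial_k\cD=-\cF$ by \eqref{eq:debruijn}.

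\begin{lemma}[Entropy identity]\label{lem:identity}
For every $K>0$,
\begin{equation}\label{eq:identity}
\cD(K,2K)+\int_0^K\bigl[\cF(k,2k)+2E_k\bigr]\dd k=2KH\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cG_\tau$ be the set of bounded measurable functions of $a+e^\tau z$. We make two observations.

First, $\partial_\tau g_\tau$ is orthogonal to $\cG_\tau$. Indeed, $f$ solves the transport equation $\partial_vf_v=\frac12\langle\nabla\log p_v^\mu,\nabla f_v\rangle$. With $v=e^{2\tau}$ and $u=a+\sqrt v\,z$, this gives
\begin{equation}\label{eq:gdot}
\partial_\tau g_\tau(a,z)=\bigl\langle\nabla f_v(u),\,\sqrt v\,z+v\,\nabla\log p_v^\mu(u)\bigr\rangle\,.
\end{equation}
By \eqref{eq:tweedie}, this has conditional mean zero given $u$.

Second, $Q_k$ maps $\cG_\tau$ into $\cG_{\tau-k}$, because
\[
a+e^\tau\bigl(e^{-k}z+\sqrt{1-e^{-2k}}\,\xi\bigr)=(a+e^{\tau-k}z)+e^\tau\sqrt{1-e^{-2k}}\,\xi\,.
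\]

Using the second observation twice, we find $Q_k\log Q_kg_\tau\in\cG_{\tau-2k}$. Since $Q_k$ is self-adjoint, the first observation now gives
\begin{equation}\label{eq:orth}
\langle Q_k\partial_\tau g_{\tau-2k},\,\log Q_kg_\tau\rangle_\otimes=0\qquad\text{for all }\tau\text{ and }k\,.
\end{equation}
On the other hand, $\partial_\tau g_\tau$ has mean zero, so
\begin{align*}
\partial_j\cD(k,j)&=-\int_\R\partial_\tau\Ent(Q_kg_{\tau-j})\dd\tau+\int_\R\langle Q_k\partial_\tau g_{\tau-j},\log Q_kg_\tau\rangle_\otimes\dd\tau\\
&=H-E_k+\int_\R\langle Q_k\partial_\tau g_{\tau-j},\log Q_kg_\tau\rangle_\otimes\dd\tau\,.
\end{align*}
Here we used $Q_kg_{-\infty}=r$. By \eqref{eq:orth}, the last integral vanishes at $j=2k$. Therefore
\[
\frac{\mathrm d}{\mathrm dk}\,\cD(k,2k)=-\cF(k,2k)+2(H-E_k)\,.
\]
Integrate, using $\cD(0,0)=0$.
\end{proof}

All terms in \eqref{eq:identity} are nonnegative. In particular $\cD(K,2K)\le2KH$, although $\cD$ is an integral over all scales. We will use this to show that $\cF(k,2k)$ decays exponentially, with the help of the next lemma.

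\begin{lemma}\label{lem:smoothing}
Let $u,w\colon\R^d\to[c,ce^M]$ be measurable, where $c>0$. For every $\ell>0$,
\[
\int Q_\ell u\,\Bigl\|\nabla\log\frac{Q_\ell u}{Q_\ell w}\Bigr\|^2\dd\gamma\le\frac{64\,(1+M)}{e^{2\ell}-1}\int(\sqrt u-\sqrt w)^2\dd\gamma\,.
\]
\end{lemma}

\begin{proof}
Fix $z$. Set $\alpha(\xi)\deq u(e^{-\ell}z+\sqrt{1-e^{-2\ell}}\,\xi)/Q_\ell u(z)$, and define $\beta$ from $w$ in the same way. Both are probability densities with respect to $\gamma$, bounded by $e^M$. Differentiating the Gaussian kernel gives
\[
\nabla\log\frac{Q_\ell u}{Q_\ell w}(z)=\frac1{\sqrt{e^{2\ell}-1}}\int\xi\,(\alpha-\beta)\dd\gamma\,.
\]
Let $\omega$ be a unit vector. Then \eqref{eq:dv} with $\varphi=\langle\omega,\xi\rangle^2/4$ gives $\int\langle\omega,\xi\rangle^2\alpha\dd\gamma\le4M+2\log2$, and likewise for $\beta$. We factor $\alpha-\beta=(\sqrt\alpha-\sqrt\beta)(\sqrt\alpha+\sqrt\beta)$ and apply Cauchy--Schwarz:
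\[
\Bigl\|\int\xi\,(\alpha-\beta)\dd\gamma\Bigr\|^2\le16\,(1+M)\int(\sqrt\alpha-\sqrt\beta)^2\dd\gamma\,.
\]
Nonzero vectors $x,y$ in a normed space satisfy $\|x\|\,\bigl\|x/\|x\|-y/\|y\|\bigr\|\le2\|x-y\|$. In $L^2(\gamma)$ this reads
\[
Q_\ell u(z)\int(\sqrt\alpha-\sqrt\beta)^2\dd\gamma\le4\,Q_\ell\bigl[(\sqrt u-\sqrt w)^2\bigr](z)\,.
\]
Combine the three displays and integrate in $z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Let $j\ge2$, $n\deq\lceil j/2\rceil$, and $\ell\deq j/(2n)\le1$. We split the lag $j$ into $n$ lags of length $2\ell$ and use the triangle inequality in $L^2(\mathrm d\tau\otimes\mu\otimes\gamma)$. By data processing and Lemma~\ref{lem:identity},
\[
\int_\R\bigl\|\sqrt{Q_1g_{\tau-j}}-\sqrt{Q_1g_\tau}\bigr\|_\otimes^2\dd\tau\le n^2\,\cD(1,2\ell)\le n^2\,\cD(\ell,2\ell)\le2n^2\ell H\le j^2H\,.
\]
For each fixed $a$, apply Lemma~\ref{lem:smoothing} to $Q_1g_{\tau-j}$ and $Q_1g_\tau$, with smoothing time $k-1$. This gives
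\begin{equation}\label{eq:Fdecay}
\cF(k,j)\le C\,(1+M)\,j^2e^{-2k}H\qquad\text{for }k,j\ge2\,.
\end{equation}

We now relate this to the defect. Since $\Ent(\bar g_\tau)$ goes from $H$ at $-\infty$ to $0$ at $+\infty$, we have $\int_\R[\Ent(\bar g_{\tau-j})-\Ent(\bar g_\tau)]\dd\tau=jH$. Hence
\[
jH-\cD(\infty,j)=\int_\R\langle\bar g_{\tau-j}-\bar g_\tau,\log\bar g_\tau\rangle_\otimes\dd\tau\ \xrightarrow[j\to\infty]{}\ \int_\R\mathsf P_\tau\dd\tau\,.
\]
The limit follows from \eqref{eq:P} and dominated convergence. Indeed, by \eqref{eq:decay}, the first factor is $O(e^\tau)$ in $L^1$ for $\tau\le0$, uniformly in $j$, and the second is $O(e^{-\tau})$ in $L^1$ for $\tau\ge0$.

Moreover, \eqref{eq:Fdecay} shows that
\[
\cD(K,2K)-\cD(\infty,2K)=\int_K^\infty\cF(k,2K)\dd k\to0\qquad\text{as }K\to\infty\,.
\]
Letting $K\to\infty$ in \eqref{eq:identity}, we obtain the exact formula
\begin{equation}\label{eq:exact}
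\int_\R\mathsf P_\tau\dd\tau=\int_0^\infty\bigl[\cF(k,2k)+2E_k\bigr]\dd k\,.
\end{equation}

Fix $K\ge2$. The integral over $[0,K]$ is at most $2KH$ by \eqref{eq:identity}. The integral over $[K,\infty)$ is at most $C(1+M)e^{-K}H$, by \eqref{eq:Fdecay} and $E_k\le e^{-2k}H$. Choose $K=2+\log(1+M)$ and apply Lemma~\ref{lem:defect}.
\end{proof}

\subsubsection{Removing the bound on the density ratio}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r_t\deq q_t^\nu/q_t^\mu$. For $m\ge0$, let $A_m\deq\{r_t\le e^m\}$. We first show that
\begin{equation}\label{eq:level}
\int_{A_m}D_t^2\dd q_t^\nu\le CH\log(2+m)\,.
\end{equation}

For $n\in\R$, set $\lambda_n\deq1/(1+e^n)$ and $\mu_n\deq\lambda_n\nu+(1-\lambda_n)\mu$. Let $n\le n'$ and $r\deq\mathrm d\nu/\mathrm d\mu$. The density $\mathrm d\mu_n/\mathrm d\mu_{n'}$ is a constant multiple of $(r+e^n)/(r+e^{n'})\in[e^{n-n'},1]$. The two mixtures share the component $\lambda_{n'}\nu+(1-\lambda_n)\mu$, so joint convexity gives $\KL(\mu_n\mmid\mu_{n'})\le(\lambda_n-\lambda_{n'})H$. By Proposition~\ref{prop:bounded},
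\begin{equation}\label{eq:step}
\int\|\KS_t^{\mu_n}-\KS_t^{\mu_{n'}}\|^2\dd q_t^{\mu_n}\le CH\,(e^{-n}\wedge e^{n'})\log(2+n'-n)\,.
\end{equation}

For $n\le0$ we have $q_t^\nu\le2q_t^{\mu_n}$ everywhere. For $n\ge0$ we have $q_t^\nu\le2e^mq_t^{\mu_n}$ on $A_m$. By Lemma~\ref{lem:existence}(ii), $\KS_t^{\mu_n}$ tends pointwise to $\KS_t^\nu$ as $n\to-\infty$, and to $\KS_t^\mu$ as $n\to+\infty$. We sum \eqref{eq:step} along the grid $\dots,-2,-1,0,m,m+1,\dots$ and obtain
\[
\Bigl(\int_{A_m}D_t^2\dd q_t^\nu\Bigr)^{1/2}\le C\sqrt H\,\Bigl(\sum_{i\ge0}e^{-i/2}+\sqrt{\log(2+m)}+\sum_{i\ge0}e^{-i/2}\Bigr)\,.
\]
This proves \eqref{eq:level}. Part (iii) follows, because $A_M=\R^d$ in that case.

For (i), the function $x\log x-x+1$ is nonnegative, and it exceeds $(m-1)x$ for $x>e^m$. So $q_t^\nu(\R^d\setminus A_m)\le H/(m-1)$ for $m>1$. With $m=R^2$, the complement of $A_m$ contributes at most $4H/3$, and \eqref{eq:level} bounds the rest.

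For (ii), let $Y\sim q_t^\nu$, $Z\deq\KS_t^\nu(Y)$, and $Z'\deq\KS_t^\mu(Y)$. Then $Z\sim\gamma$, and $\KL(\mathrm{Law}(Z')\mmid\gamma)\le H$ by data processing. Set $b\deq2d+4\log_+(1/H)$. By \eqref{eq:dv},
\[
\E(\|Z'\|^2-b)_+\le4H+4\log\bigl(1+2^{d/2}e^{-b/4}\bigr)\le8H\,,
\]
and the same bound holds for $Z$. With $R=2\sqrt b$,
\[
\|Z-Z'\|^2\le(\|Z-Z'\|\wedge R)^2+2\,(\|Z\|^2-b)_++2\,(\|Z'\|^2-b)_+\,.
\]
Take expectations and apply (i).
\end{proof}

\subsection{Consequences for the forward map}

At zero noise, $\KM^\mu$ need not be injective, so we state the limit $t\searrow0$ as a coupling. Both corollaries are proved in Appendix~\ref{app:proofs}.

\begin{corollary}[Backward stability]\label{cor:backward}
Let $\mu,\nu\in\cP_2(\R^d)$ with $0<H\deq\KL(\nu\mmid\mu)<\infty$. There is a pair $(Z,Z')$ with $Z\sim\gamma$ and $\KL(\mathrm{Law}(Z')\mmid\gamma)\le H$ such that
\[
\KM^\nu(Z)=\KM^\mu(Z')\qquad\text{almost surely}\,,
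\]
and the three bounds of Theorem~\ref{thm:main} hold with $\|Z-Z'\|$ in place of $D_t$.
\end{corollary}

Thus any modulus of continuity of $\KM^\mu$ in the seed gives a modulus of stability in the target. No control of the intermediate measures $q_t^\mu$ is needed. In the Lipschitz case we obtain the following.

\begin{corollary}\label{cor:lip}
Let $\mu,\nu\in\cP_2(\R^d)$, and suppose that $\KM^\mu$ agrees almost everywhere with an $L$-Lipschitz map, where $L>0$. In (i) and (ii), assume also that $0<H\deq\KL(\nu\mmid\mu)<\infty$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\int(\|\KM^\mu-\KM^\nu\|\wedge LR)^2\dd\gamma\le CL^2H\log R$ for every $R\ge2$.
\item $\|\KM^\mu-\KM^\nu\|^2_{L^2(\gamma)}\le CL^2H\log\log(16+d/H)$.
\item $\|\KM^\mu-\KM^\nu\|_{L^2(\gamma)}\le5\,\bigl(L\sqrt d\,W_2(\mu,\nu)\bigr)^{1/2}+2W_2(\mu,\nu)$.
\end{enumerate}
\end{corollary}

\subsection{Some examples}

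We use two elementary facts. In dimension one the flow preserves order, so $\KM^\mu$ is the monotone map. For product measures the flow acts coordinatewise.

\paragraph{Translations.}
For $\mu=\gamma$ and $\nu=\cN(m,I)$, we have $\KS_t^\mu=\id$ and $\KS_t^\nu=\id-e^{-t}m$. Hence $D_t^2=2e^{-2t}H$ everywhere. For every value of $H$, the $L^2$ bound in Theorem~\ref{thm:main}(ii) is therefore optimal up to its logarithm.

\paragraph{Two atoms.}
Let $\mu$ be uniform on $\{0,1\}$, and let $\nu$ give these points masses $\frac12-\eps$ and $\frac12+\eps$. Then $\|\KM^\mu-\KM^\nu\|^2_{L^2(\gamma)}=\eps$, while $H\le4\eps^2$. So the forward bound \eqref{eq:cep} fails for every constant. The squared backward error is still $O(\eps^2)$ by Theorem~\ref{thm:main}(iii).

\paragraph{Conditioning.}
Let $\mu\in\cP_2(\R^d)$ be arbitrary, for instance an empirical measure, and let $\nu$ be $\mu$ conditioned on an event of probability $e^{-M}$. Then $H=M$, and the mean squared displacement of the seeds is at most $CM\log(2+M)$. More generally, let $\nu$ be the conditional law of $X\sim\mu$ given a label $\Lambda$. Averaging Theorem~\ref{thm:main}(i) over $\Lambda$ bounds the gap between the conditional and unconditional encoders in terms of mutual information:
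\[
\E(D_t\wedge R)^2\le C\,I(X;\Lambda)\log R\,.
\]

\paragraph{A Lipschitz map without \eqref{theta}.}
Let $\mu$ be the $d$-fold product of $(\frac12+\mathbf 1_{x>0})\,\cN(0,1)$. In dimension one, $(q_s^\mu/\gamma)(x)$ is a fixed bounded, nonconstant function of $x/\sqrt{e^{2s}-1}$ that stays above $\frac12$. Its logarithm is not concave, so $\theta_s\ge c/(e^{2s}-1)$ for some $c>0$, and \eqref{theta} fails.

Let $J$ be the Gaussian isoperimetric profile. At quantile $p$, the monotone map has derivative $2J(p)/J(2p)$ for $p<\frac14$, and $\frac23J(1-p)/J(\frac23(1-p))$ for $p>\frac14$. Both are at most $2$. So Corollary~\ref{cor:lip} applies with $L=2$ in every dimension.

\subsection{On the logarithmic factor}\label{sec:log}

We do not know whether $\|\KS_t^\mu-\KS_t^\nu\|^2_{L^2(q_t^\nu)}\le C\,\KL(\nu\mmid\mu)$ holds in general. Up to the constant, this would be the exact analogue of \eqref{eq:kolesnikov}.

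After Lemma~\ref{lem:defect} and the identity \eqref{eq:exact}, the only source of the logarithm is the factor $1+M$ in Lemma~\ref{lem:smoothing}. That factor cannot be improved. In dimension one, choose $a$ with $\gamma(|z|>a)=e^{-M}$, and take
\[
w=1+e^M\mathbf 1_{|z|>a}\,,\qquad u=(1+\tfrac12\operatorname{sgn}z)\,w\,.
\]
Then $\int(\sqrt u-\sqrt w)^2\dd\gamma\le1$, while the normalized measures $u\gamma/2$ and $w\gamma/2$ have means at least $a/4$ apart. As $\ell\to\infty$, the left side of Lemma~\ref{lem:smoothing} multiplied by $e^{2\ell}$ therefore has a limit of at least $a^2/8\sim M/4$. Removing the logarithm would thus require information about the flow that this lemma does not use.

\newpage
\appendix

\section{Existence of inverse Kim--Milman maps}\label{app:existence}

Write $b_s^\mu\deq\nabla\log(q_s^\mu/\gamma)$. We use three facts from \citet[Lemmas A.2, A.3, and 2.3]{CEP26}.
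\begin{enumerate}[label=(\alph*)]
\item For $s\ge t$ and $\|y\|\le R$, we have $\|b_s^\mu(y)\|\le ce^{-s}$ and $\|\nabla b_s^\mu(y)\|_{\rm op}\le ce^{-2s}$. The constant $c$ depends only on $t$, $R$, and a bound on the second moment of $\mu$.
\item If $\mu$ satisfies \eqref{theta}, then $s\mapsto\KM^\mu_{s\gets}(x)$ solves the ODE in \eqref{eq:ode} and tends to $x$ as $s\to\infty$.
\item Every $\mu\in\cP_2(\R^d)$ is a $W_2$ limit of measures $\mu_n$ satisfying \eqref{theta}, and then $\KM^{\mu_n}_{t\gets}\to\KM^\mu_{t\gets}$ in $L^2(\gamma)$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:existence}]
By \eqref{eq:tweedie}, $\nabla b_s^\mu\succeq-I/(e^{2s}-1)$. Along \eqref{eq:ode} we therefore have
\[
\partial_s\|Y_s\|\le\frac{\|Y_s\|}{e^{2s}-1}+\|b_s^\mu(0)\|\,.
\]
So trajectories started in a bounded set stay in a fixed ball for all $s\ge t$. This ball is uniform over measures with bounded second moment. By (a), each trajectory converges, and the distance between two such trajectories changes by at most a bounded factor in either direction. This proves (i).

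For (ii), Tweedie's formula expresses $b_s^\mu(y)$ through $\mu$-integrals of bounded continuous functions. Hence $b_s^{\mu_n}\to b_s^\mu$ pointwise. By (a), Gr\"onwall's inequality, and dominated convergence,
\[
\|\KS_t^{\mu_n}(y)-\KS_t^\mu(y)\|\le c\int_t^\infty\|b_s^{\mu_n}(Y_s)-b_s^\mu(Y_s)\|\dd s\to0\,.
\]
The maps are equi-Lipschitz on bounded sets, so the convergence is locally uniform.

For (iii), take $\mu_n$ as in (c). By (b), $\KS_t^{\mu_n}\circ\KM^{\mu_n}_{t\gets}=\id$. Passing to an almost everywhere convergent subsequence and using (ii), we get $\KS_t^\mu\circ\KM^\mu_{t\gets}=\id$ almost everywhere. Since $(\KM^\mu_{t\gets})_\sharp\gamma=q_t^\mu$, the other inverse relation and $(\KS_t^\mu)_\sharp q_t^\mu=\gamma$ follow. Finally, $\KS_s^\mu$ is injective, so the flow carries $\KM^\mu_{t\gets}(x)$ to $\KM^\mu_{s\gets}(x)$ for almost every $x$. Hence it carries $q_t^\mu$ to $q_s^\mu$.
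\end{proof}

\section{Remaining proofs}\label{app:proofs}

\subsection{Estimates for regular pairs}\label{app:regular}

In this subsection, $c$ may depend on the pair. Let the compactly supported measures of Definition~\ref{def:regular} live in the ball of radius $\varrho$. By Tweedie's identities,
\[
\nabla\log p_v^\mu(u)=\frac{m_v(u)-u}{v_0+v}\,,\qquad\|m_v\|\le\varrho\,,\qquad0\preceq\nabla m_v\preceq\frac{\varrho^2}{v_0+v}\,I\,,
\]
where $m_v$ is a posterior mean. The same holds for $\nu$. Thus the flows are diffeomorphisms from time zero onward. Also $\nabla\log r$ is bounded, so $r$ is Lipschitz. For $v\le1$ we have $\|U_v-V_v\|\le cv\,(1+\|U_0\|)$, which gives $\E\delta_v\to0$.

For a unit vector $\omega$,
\[
\partial_v\log\|D\Phi_v\,\omega\|\ge\frac1{2(v_0+v)}-\frac{\varrho^2}{2(v_0+v)^2}\,.
\]
Therefore $\|\nabla f_v\|\le c/\sqrt{1+v}$. With $u=a+\sqrt v\,z$, the second vector in \eqref{eq:gdot} is
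\[
\sqrt v\,z+v\,\nabla\log p_v^\mu(u)=\frac{v\,(m_v(u)-a)+v_0\sqrt v\,z}{v_0+v}\,.
\]
These two facts prove \eqref{eq:decay}. So the limits $g_{\pm\infty}$ exist, and $g_{-\infty}=r$ by continuity. Since $\|\nabla_ag_\tau\|\le c/\sqrt{1+e^{2\tau}}\to0$, the function $g_{+\infty}$ does not depend on $a$.

Now let $j$ range over a bounded interval. By \eqref{eq:decay}, $\|g_{\tau-j}-g_\tau\|_\otimes\le cje^{-|\tau|}$. Since $g$ lies between positive constants, the integrand of $\cD(k,j)$ is at most $cj^2e^{-2|\tau|}$, uniformly in $k\in[0,\infty]$. Its $j$-derivative is at most $ce^{-|\tau|}$ in absolute value. By Lemma~\ref{lem:smoothing}, the integrand of $\cF(k,j)$ is at most $ce^{-2|\tau|}/(e^{2k}-1)$. All these integrands are continuous in $(k,j)$. The stated continuity and differentiability of $\cD$ follow by dominated convergence.

\subsection{Proof of Corollary~\ref{cor:backward}}

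Let $Z\sim\gamma$ and $Z_t'\deq\KS_t^\mu(\KM^\nu_{t\gets}(Z))$, and let $\rho_t$ be the law of $Z'_t$. By Lemma~\ref{lem:existence},
\begin{equation}\label{eq:shadow}
\KM^\mu_{t\gets}(Z_t')=\KM^\nu_{t\gets}(Z)\quad\text{almost surely}\,,\qquad\KL(\rho_t\mmid\gamma)\le\KL(q_t^\nu\mmid q_t^\mu)\,.
\end{equation}
Moreover, $\|Z-Z_t'\|$ has the law of $D_t$ under $q_t^\nu$.

By \eqref{eq:dv}, $\rho_t(A)\le(H+\log2)/\log(1/\gamma(A))$ for every Borel set $A$. So the measures $\rho_t$ are uniformly absolutely continuous with respect to $\gamma$. As $t\searrow0$, the stopped maps converge in $\gamma$-probability. Hence \eqref{eq:shadow} gives $\KM^\mu(Z_t')-\KM^\nu(Z)\to0$ in probability.

The laws of $(Z,Z_t')$ are tight; let $(Z,Z')$ be a limit in law along a sequence $t\searrow0$. The entropy bound and the three distance bounds pass to the limit by lower semicontinuity. By Lusin's theorem, $\KM^\mu$ and $\KM^\nu$ agree with continuous maps outside a set of arbitrarily small $\gamma$-measure. By the entropy bound, this set is uniformly unlikely under the laws of $Z_t'$ and $Z'$. It follows that $\KM^\mu(Z')=\KM^\nu(Z)$ almost surely. \qed

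\subsection{Proof of Corollary~\ref{cor:lip}}

Part (i) follows from Corollary~\ref{cor:backward}, because $\|\KM^\mu(Z)-\KM^\nu(Z)\|\le L\,\|Z-Z'\|$ almost surely.

For the other parts we stop the flows early. Let $\sigma^2=e^{2t}-1$, and define $G^\mu$ by $e^t\,\KM^\mu_{t\gets}=\KM^\mu+\sigma G^\mu$. As a function of $\sigma$, the trajectory $e^t\,\KM^\mu_{t\gets}$ has velocity $-\sigma\nabla\log p^\mu_{\sigma^2}$. This velocity is distributed as $\E[\xi\mid X+\sigma\xi]$, for independent $X\sim\mu$ and $\xi\sim\gamma$. Since $G^\mu$ is its average over $(0,\sigma)$, Jensen's inequality gives
\[
\int\|G^\mu\|^2\dd\gamma\le d\,,\qquad\int e^{\|G^\mu\|^2/4}\dd\gamma\le2^{d/2}\,.
\]
The same bounds hold for $G^\nu$.

Take $(Z,Z_t')$ as in \eqref{eq:shadow}, which does not require $H<\infty$. By \eqref{eq:dv}, $\E\|G^\mu(Z_t')\|^2\le4h(\sigma^2)+2d$. Also, \eqref{eq:shadow} reads
\[
\KM^\nu(Z)+\sigma G^\nu(Z)=\KM^\mu(Z_t')+\sigma G^\mu(Z_t')\,.
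\]
Consequently,
\begin{equation}\label{eq:early}
\|\KM^\mu-\KM^\nu\|_{L^2(\gamma)}\le L\,\|\KS_t^\mu-\KS_t^\nu\|_{L^2(q_t^\nu)}+3\sigma\sqrt d+2\sigma\sqrt{h(\sigma^2)}\,.
\end{equation}

For (iii), write $W\deq W_2(\mu,\nu)$. By \eqref{eq:warmW} and \eqref{eq:h}, the right side of \eqref{eq:early} is at most $2LW/\sigma+3\sigma\sqrt d+\sqrt2\,W$. Optimizing over $\sigma$ gives the claim.

For (ii), apply Talagrand's inequality to $(\frac{\mathrm d\nu}{\mathrm d\mu}\circ\KM^\mu)\,\gamma$ and push forward by $\KM^\mu$. This gives $W^2\le2L^2H$. Choose $\sigma^2=L^2H/(d+H)$. The last two terms of \eqref{eq:early} then sum to at most $5L\sqrt H$, and \eqref{eq:warmH} holds with $N\le\log(2+2d/H)$. \qed

\end{document}
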